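# Three Channels Replace the Mask: Nonconvex Demixing and Blind Color Inpainting at the Known-Mask Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many of the $m$ pixels of a signal must be clean for exact recovery in polynomial time, if the others carry additive corruption at unknown positions? For a signal with $k$ coefficients, about $k$ clean pixels suffice when their positions are known. Convex demixing needs order $\sqrt{km}$, and for one channel there is evidence that no efficient method avoids the factor $\sqrt m$. We prove that this gap disappears in color. For every dictionary and a broad class of symmetric corruptions of arbitrary sizes, a nonconvex three-channel algorithm succeeds at the known-mask sampling rate of that dictionary, up to logarithmic factors. For a Gaussian dictionary with $n$ atoms, a second algorithm recovers every $k$-sparse signal from $O(k\log(en/k)+\log m)$ clean measurements, under any fixed corruptions in general position. Two channels cost one more logarithm.

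## I. Introduction

We study the separation of two components from $L$-channel data $Y=A_1X_1+A_2X_2$, where almost every row of $X_2$ may be nonzero. For invertible $A_2$, multiplication by $A_2^{-1}$ gives

$$Y=AX+E,\qquad\text{that is,}\qquad y_i=X^Ta_i+e_i\in\mathbb R^L,\quad i=1,\dots,m. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ is known. Row $i$ is *clean* if $e_i=0$. The set $\mathcal C$ of clean rows is the *mask*, and it is unknown. Two applications have this form.

*1) Blind color inpainting:* $A$ is an image dictionary, $L=3$, and the three channels are damaged at the same pixels.

*2) Sensing under impulsive noise:* $A$ is a sensing matrix, $X$ has few nonzero rows, and each impulse hits all channels at once.

Wen, Adhikari, Pei, Marcia, Liu and Qiu [1] approach both through the objective

$$\mu\|X\|_{2,q_1}^{q_1}+\|Y-AX\|_{2,q_2}^{q_2}, \tag{2}$$

where $\|\cdot\|_{2,q}^q$ sums the $q$th powers of the row norms. They prove that two algorithms converge to critical points of a penalized form of (2). In their experiments, exponents below one beat the convex choice, and joint processing of the colors beats separate processing. A method that is given the mask does better still.

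This suggests a question. *Can a nonconvex penalty, applied jointly to the channels, make up for the missing mask?* We show that it can, and that three channels are enough.

### A. Connections to Related Work

Let $\alpha$ be the fraction of clean rows. Convex programs tolerate small $\alpha$ [2], [3]. For one channel, Gaussian $A$ and unrestricted $X$, efficient methods succeed when $m\gtrsim n/\alpha^2$ [4], [5]. Exhaustive search needs only $m\gtrsim n/\alpha$.

Diakonikolas, Gao, Kane, Lafferty and Pensia [6] proved a lower bound of order $\sqrt n/\alpha^2$, up to logarithms, for efficient statistical query algorithms. Their noise is symmetric, and they conjecture that $n/\alpha^2$ is the true computational threshold. Compton and Schramm [7] study computational thresholds for scalar regression with unequal noise levels.

Several earlier results suggest that vector data behave differently.

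- Compton and Valiant [8] estimate the common mean of spherical Gaussians with unknown variances. In dimension two or more they nearly match the known-variance rate. This corresponds to one constant atom in (1), and it is the closest predecessor of Theorem 1.
- Donoho, Johnstone and Montanari [9] and Dey and Donoho [10] use James–Stein shrinkage in message passing for Gaussian matrices. Their phase transitions approach the known-support limit as the block size grows. These are the closest predecessors of Theorem 3, which is nonasymptotic, uses two or three channels, and assumes no distribution or symmetry of $E$.
- Coppersmith and Sudan [11] decode $L$ polynomials of degree $k$ from about $(k^Lm)^{1/(L+1)}$ clean positions under random replacement errors.

We also borrow several techniques. The role of the Laplacian and Gaussian integration by parts come from Stein [12]. The first algorithm is the online Newton step [13], analyzed under a Bernstein-type condition as in [14]. The second combines hard thresholding [15] with space dilation [16].

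### B. Contributions

First, for **every dictionary**, one pass over the pixels finds all but $O(n)$ of the clean ones in expectation, up to a logarithm (Theorem 1). Consequently, blind inpainting succeeds at the known-mask sampling rate of that dictionary, up to two logarithms (Theorem 2). No incoherence or restricted isometry is assumed.

Second, for Gaussian dictionaries we treat **every fixed corruption matrix** (Theorem 3). For three channels and corruptions in general position, the sample size drops from $n/\alpha^2$ to the optimal order $n/\alpha$ when $n\ge\log m$. The sparse case improves in the same way. The barrier of [6] can survive only when many corruption vectors are collinear.

Third, for inpainting in the discrete cosine transform (DCT), we prove a polynomial separation from the convex case of (2), whatever the weight $\mu$ (Corollary 1 and Theorem 4).

### C. Outline and Notations

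Section II gives two properties of the penalty. Section III presents the algorithms, Section IV treats the DCT, and Section V concludes. The proofs are in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm or the cardinality, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $U_I$ is the restriction of $U$ to the rows in $I$. The letter $C$ denotes absolute constants that may change between occurrences, while $C_0$ and $C_1$ are fixed. Computation is in exact real arithmetic.

## II. Gradient of the Smoothed Penalty

For $r\in\mathbb R^p$, $\tau>0$ and $0\le q\le1$, put

$$w(r)=\frac1{\tau^2+|r|^2},\qquad \psi(r)=w(r)^{1-q/2}\,r. \tag{3}$$

Thus $\psi$ is the gradient of $(\tau^2+|r|^2)^{q/2}/q$, or of $\frac12\log(\tau^2+|r|^2)$ when $q=0$. Differentiation gives

$$\operatorname{tr}\nabla\psi=(p-2+q)\,w^{1-q/2}+(2-q)\,\tau^2w^{2-q/2}. \tag{4}$$

For one channel, (4) is everywhere positive only in the convex case $q=1$. For $p\ge2$ it is positive for every $q$. Hence any sum of Hessians of the penalty has a direction of positive curvature, although the penalty is nonconvex.

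For random corruptions there is a stronger, global property. Let $\kappa\ge1$. Call a random vector $e\in\mathbb R^3$ **$\kappa$-round of size $\rho\ge0$** if it is uniformly distributed on either

- the sphere of radius $\rho$ about the origin, or
- an origin-symmetric convex body that lies in the ball of radius $\rho$ and fills at least $1/\kappa$ of its volume.

Size zero means $e=0$. Mixtures of these laws are covered by conditioning on the component. They include all rotation-invariant laws, and all centered Gaussians whose covariance has condition number at most $\kappa$. With $\kappa=4$ they include i.i.d. centered uniform or Laplace channels.

**Lemma 1.** Let $p=3$, $q=0$ and $h\in\mathbb R^3$, and let $e$ be $\kappa$-round of size $\rho$. Put $Z=\langle\psi(h+e),h\rangle$. Then

$$\mathbb EZ\ge\frac{|h|^2}{11(|h|^2+\rho^2+\tau^2)},\qquad \mathbb EZ^2\le176\,\kappa\,\mathbb EZ. \tag{5}$$

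If $\rho>0$, then also $\mathbb P(|h+e|\le\tau)\le\kappa\tau^2/\rho^2$.

*Proof:* See Appendix A.

The second inequality in (5) says that the mean progress contributed by a corrupted pixel pays for the noise it injects. This is why the number of corrupted pixels drops out of Theorem 1.

## III. Proposed Algorithms

### A. One-Pass Newton Algorithm for General Dictionaries

Here $L=3$, $q=0$, and no sparsity is used. Scale $A$ so that $\|A\|\le1$, and let $R\ge\|X\|_F$. Start from $\hat X_0=0$ and $K_0=R^{-2}I_{3n}$, and set $\eta=1/(176\kappa)$. For $i=1,\dots,m$ compute

$$\begin{aligned}
r_i&=y_i-\hat X_{i-1}^Ta_i, & g_i&=\operatorname{vec}\big(a_i\psi(r_i)^T\big),\\
K_i&=K_{i-1}+\eta g_ig_i^T, & \operatorname{vec}\hat X_i&=\operatorname{vec}\hat X_{i-1}+K_i^{-1}g_i .
\end{aligned} \tag{6}$$

With rank-one updates of the inverse, the pass costs $O(mn^2)$ operations.

**Theorem 1.** Let the $e_i$ be independent and $\kappa$-round, with arbitrary unknown shapes and sizes $\rho_i\ge0$. Put $\ell=\log(2+R^2/\tau^2)$. Then the prediction errors $h_i=(X-\hat X_{i-1})^Ta_i$ satisfy

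$$\mathbb E\sum_{i=1}^m\frac{|h_i|^2}{|h_i|^2+\rho_i^2+\tau^2}\le C_1\kappa n\ell . \tag{7}$$

*Proof:* See Appendix A.

For comparison, under spherical noise, weighted least squares with all $\rho_i>0$ *known* has $\mathbb E\sum_i|h_i|^2/\rho_i^2=\operatorname{rank}A$ for its fitted errors. Thus (7) is also a stability statement when no pixel is exactly clean.

Now suppose that all nonzero sizes are at least $\rho_{\min}$. For $\xi\in(0,1)$, set

$$\tau=\rho_{\min}\sqrt{\xi/(\kappa m)},\qquad\text{so that}\qquad \ell=\log\Big(2+\frac{\kappa mR^2}{\xi\rho_{\min}^2}\Big). \tag{8}$$

*Accept* pixel $i$ if $|r_i|\le\tau$. By Lemma 1, with probability at least $1-\xi$ no corrupted pixel is accepted. By (7), at most $2C_1\kappa n\ell$ clean pixels are rejected in expectation. This holds for every mask.

The rejected pixels could still be essential, so we repeat the pass on what remains undetermined.

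1. Assign each pixel independently and uniformly to one of $n_g=2\lceil\log_2(n/\xi)\rceil$ groups. Set $\mathcal A=\emptyset$.
2. For each group in turn, let the columns of $Q$ be an orthonormal basis of $\ker A_{\mathcal A}$, and let $\bar X=A_{\mathcal A}^\dagger Y_{\mathcal A}$. If the kernel is nonzero, run (6) afresh on this group with dictionary $AQ$ and data $Y-A\bar X$. Add the accepted pixels to $\mathcal A$.
3. Return $A_{\mathcal A}^\dagger Y_{\mathcal A}$.

**Theorem 2.** Let $\alpha_0$ be any rate at which known-mask inpainting succeeds: keeping each row of $A$ independently with probability $\alpha_0$ leaves rank $n$ with probability at least $1-\xi$. Let each pixel be clean independently with probability

$$\alpha\ge C\kappa\,\ell\,\log(2n/\xi)\,\alpha_0 , \tag{9}$$

with $\ell$ as in (8). Given the mask, let the other $e_i$ be independent and $\kappa$-round, of sizes at least $\rho_{\min}$. Their shapes and sizes may depend on $X$ and on the mask. Then the algorithm returns $X$ exactly with probability at least $1-6\xi$.

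*Proof:* See Appendix B.

### B. Continuation Algorithm for Arbitrary Corruptions

We now drop all distributional assumptions on $E$. Let $c_j$ be the largest number of rows of $E$ that lie in one linear subspace of dimension at most $j$. In particular, $c_0=|\mathcal C|$.

We may take $L=3$. Fewer channels are padded with zeros, and more are reduced to three generic linear combinations. Neither operation changes $c_0$, $c_1$ or $c_2$. Put

$$D=k\log(en/k)+\log(2m/\xi).$$

**Theorem 3.** Let $E\in\mathbb R^{m\times3}$ be fixed, and let $A$ have i.i.d. standard Gaussian entries. Suppose that

$$c_0\ \ge\ C_0D\Big(\frac{c_1}{c_0}+\log\frac{c_2}{c_0}\Big). \tag{10}$$

Let $R\ge1$, and let $\Delta\in(0,1]$ be a lower bound on the absolute values of the nonzero minors of $E$. With probability at least $1-\xi$, the algorithm below returns $\mathcal C$ and $X$ exactly, simultaneously for all $X$ with at most $k$ nonzero rows and $\|X\|_F\le R$. It uses $O(\log(mR/\Delta))$ iterations of cost $O(mn)$, followed by three linear programs.

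*Proof:* See Appendix C.

The parameters $R$ and $\Delta$ affect only the running time. Condition (10) has three principal cases.

| Nonzero rows of $E$ | Clean rows that suffice |
|---|---|
| Any three are linearly independent | $CD$ |
| Any two are linearly independent (possible with $L=2$) | $CD\log(e/\alpha)$, where $\alpha=c_0/m$ |
| Unrestricted, including $L=1$ | $C\sqrt{Dm}$ |

Apart from the additive $\log m$, the first line is the usual requirement of basis pursuit with a known mask. The last line is the known one-channel rate.

The algorithm rests on (4). Some color direction always has positive curvature, so the error can be reduced in that direction. The smoothing region, an ellipsoid in color space, is then made thinner along that direction. We cannot control its shape, but its volume tends to zero. Eventually the corruption vectors inside it cannot span the space.

A *sieve* takes a set $B$ of rows and a set $P$ of $p$ channels, and restricts $Y$, $X$ and $E$ to those channels. It uses (3) with $\tau=1$ and

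$$q=0\ \ (p=3),\qquad q=\frac1{\log(e^2|B|/D)}\ \ (p=2),\qquad q=1\ \ (p=1). \tag{11}$$

Start from $\hat X=0$ and $M=I_p/R$. In each iteration compute

$$r_i=M^T(y_i-\hat X^Ta_i),\qquad G=\sum_{i\in B}a_i\psi(r_i)^T,\qquad J=\sum_{i\in B}\nabla\psi(r_i). \tag{12}$$

Let $\lambda$ be the largest eigenvalue of $J$, with unit eigenvector $v$, and put $W=I+53vv^T$. Let $\mathcal H_k$ keep the $k$ rows of largest norm and set the others to zero. Update

$$\hat X^+=\mathcal H_k\big[(\hat XM+\lambda^{-1}Gvv^T)W\big](MW)^{-1},\qquad M^+=MW/3. \tag{13}$$

After $T=1+\lceil\log_2((12m^{3/2}R)^3/\Delta)\rceil$ iterations, recompute the $r_i$ and put $b=2\sqrt m$. Choose $\theta\in\{3b,6b,\dots,3(m+1)b\}$ so that no $|r_i|$ lies in $[\theta-b,\theta+b]$. Such a value exists because these $m+1$ intervals are disjoint. Replace $B$ by $\{i\in B:|r_i|\le\theta\}$.

The full algorithm starts with all rows. It applies the sieve to the triple of channels, then to each pair, then to each single channel, and reports failure if ever $|B|<D$. Finally, it solves basis pursuit for each channel on the surviving rows.

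## IV. Application to Color Image Inpainting

Let $A$ be the $m\times m$ orthonormal two-dimensional inverse DCT, the image dictionary of [1]. Its entries are at most $2/\sqrt m$ in absolute value. Fix $X\in\mathbb R^{m\times3}$ with $k$ nonzero rows at unknown positions and $\|X\|_F\le R$. Let each pixel be clean independently with probability $\alpha$.

**Corollary 1.** Let the corruptions be as in Theorem 2, with sizes at most $\rho_{\max}$. Suppose that the nonzero rows of $X$ have norms greater than $2\theta_0$, where $\theta_0=\rho_{\max}\sqrt{6\log(6m/\xi)}$. If

$$\alpha m\ge C\kappa\,k\,\ell\,\log^2(2k/\xi),$$

then $X$ can be recovered exactly in polynomial time with probability at least $1-7\xi$.

The amplitude condition is mild. A coefficient of norm $2\theta_0$ changes each pixel by only $O(\rho_{\max}\sqrt{\log(6m/\xi)/m})$.

**Theorem 4.** Suppose that, given the mask, the nonzero $e_i$ have independent uniform directions. Let $m\ge1500\,k\log^2k$ and $\alpha m\le\sqrt{km}/20$. With probability at least $1-14/k$, there is no $\mu\ge0$ for which $X$ minimizes (2) with $q_1=q_2=1$.

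*Proofs:* See Appendix D.

Thus, for isotropic corruptions and a polynomial dynamic range, $O(k\log^3m)$ clean pixels suffice for nonconvex demixing. The convex program needs order $\sqrt{km}$ on the same instances.

## V. Conclusions

With three channels, an unknown mask costs only logarithmic factors for any dictionary under round corruptions. For Gaussian dictionaries and corruptions in general position, it costs a constant factor and an additive logarithm. Both results come from the positivity of (4), which fails for every $q<1$ in one channel.

The results have limits. They concern additive corruption that is symmetric or independent of $A$, so they do not cover the overwriting of pixels, as in salt-and-pepper noise. Corollary 1 uses its amplitude condition to locate the support. Our algorithms use a smoothed form of the residual penalty in (2), but we prove nothing about the particular iterations of [1].

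## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1:** Write $t=|h|$, $r=h+e$ and $\sigma^2=t^2+\rho^2+\tau^2$.

*Sphere.* A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $s=\tau^2+|r|^2$ is uniform on $[s_-,s_+]$, where $s_\pm=\tau^2+(t\pm\rho)^2$. It follows that $\mathbb Es^{-2}=1/(s_-s_+)$.

With $\nu=t^2-\rho^2-\tau^2$ we have $Z=\frac12(1+\nu/s)$ and $s_-s_+=\nu^2+4t^2\tau^2$. Therefore

$$\mathbb EZ-\mathbb EZ^2=\frac14\Big(1-\frac{\nu^2}{s_-s_+}\Big)=\frac{t^2\tau^2}{s_-s_+}\ge0 .$$

This gives the second inequality in (5). Also, $\mathbb EZ^2\ge\mathbb E\langle r,h\rangle^2/s_+^2=t^2(t^2+\rho^2/3)/s_+^2$. Since $(t+\rho)^2\le4(t^2+\rho^2/3)$,

$$\mathbb EZ\ge\frac{t^2(t^2+\rho^2/3+\tau^2)}{s_+^2}\ge\frac{t^2}{4s_+}\ge\frac{t^2}{8\sigma^2}.$$

*Convex body.* We have

$$\mathbb EZ=\int_0^\infty \mathbb E\big[\langle r,h\rangle\exp(-u(\tau^2+|r|^2))\big]\,du .$$

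Anderson's theorem [17] states that $\int_{\mathcal K}f(x+sh)\,dx$ is nonincreasing in $s\ge0$ when $\mathcal K$ is symmetric and convex and $f\ge0$ is even and integrable with convex superlevel sets. Take $f(x)=\exp(-u|x|^2)$ and differentiate at $s=1$. This shows that the integrand above is nonnegative for every $u>0$.

Put $\beta=\langle e,h\rangle$ and average over $\pm e$. The integrand becomes

$$\mathbb E\Big[\exp\big(-u(\tau^2+t^2+|e|^2)\big)\big(t^2\cosh(2u\beta)-\beta\sinh(2u\beta)\big)\Big].$$

Since $\beta\sinh(2u\beta)\le2u\rho^2t^2\cosh(2u\beta)$, this is at least $\exp(-1/4)\,t^2/2$ for $u\le1/(4\sigma^2)$. Integration gives $\mathbb EZ\ge t^2/(11\sigma^2)$.

Next, $Z^2\le t^2w(r)$, and there are three bounds on $\mathbb Ew(r)$:

- It is at most $1/\tau^2$.
- It is at most $3\kappa/\rho^2$, because the average of $|r|^{-2}$ over any ball of radius $\rho$ is at most $3/\rho^2$.
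- It is at most $12\kappa/t^2$. Use the previous bound if $t\le2\rho$, and $|r|\ge t/2$ otherwise.

Together they give $\sigma^2\mathbb Ew(r)\le16\kappa$. Hence $\mathbb EZ^2\le16\kappa t^2/\sigma^2\le176\kappa\,\mathbb EZ$.

*Small balls.* We may assume $\tau\le\rho$. For a body, the probability is at most $\kappa(\tau/\rho)^3$. For the sphere, the event lies in a cap of chordal radius $2\tau$, which has probability $\tau^2/\rho^2$. ∎

**Proof of Theorem 1:** Put $\delta_i=\operatorname{vec}(X-\hat X_i)$ and $\Phi_i=\delta_i^TK_i\delta_i$. Let $Z_i=g_i^T\delta_{i-1}=\langle\psi(h_i+e_i),h_i\rangle$. Expanding $\delta_i=\delta_{i-1}-K_i^{-1}g_i$ gives

$$\Phi_i=\Phi_{i-1}-2Z_i+\eta Z_i^2+g_i^TK_i^{-1}g_i .$$

The last term satisfies

$$\eta\,g_i^TK_i^{-1}g_i=1-\frac{\det K_{i-1}}{\det K_i}\le\log\frac{\det K_i}{\det K_{i-1}}.$$

Since $|\psi|\le1/(2\tau)$ and $\|A\|_F^2\le n$, we have $\sum_i|g_i|^2\le n/(4\tau^2)$. Sum over $i$, use $\Phi_0\le1$ and $\Phi_m\ge0$, and bound $\det K_m$ by the arithmetic–geometric mean inequality. This yields

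$$\sum_i(2Z_i-\eta Z_i^2)\le1+\frac{3n}\eta\log\Big(1+\frac{R^2}{12\tau^2}\Big)\le\frac{3n\ell}\eta .$$

The vector $h_i$ depends only on $e_1,\dots,e_{i-1}$. By Lemma 1, the conditional mean of the $i$th summand is at least $|h_i|^2/(11(|h_i|^2+\rho_i^2+\tau^2))$. This proves (7) with $C_1=33\cdot176$. ∎

## Appendix B: Proof of Theorem 2

Consider an ideal run that adds an accepted pixel to $\mathcal A$ only if it is clean. In this run $\bar X=(I-QQ^T)X$, so

$$Y-A\bar X=(AQ)(Q^TX)+E,\qquad\|AQ\|\le1,\qquad\|Q^TX\|_F\le R .$$

Each pixel is used in at most one pass, and given the mask, its prediction is independent of its corruption. By Lemma 1 and (8), the actual and ideal runs coincide with probability at least $1-\xi$. It remains to analyze the ideal run.

For the analysis, split each group uniformly at random into $n_c=2\lceil4C_1\kappa\ell\rceil$ cells. The clean pixels in a cell form a Bernoulli sample of rate $\alpha/(n_gn_c)$, which is at least $\alpha_0$ by (9). Call the cell *full* if the corresponding rows of $A$ have rank $n$.

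By Markov's inequality, with probability at least $1-4\xi$, three quarters or more of all cells are full. Then at least $n_g/2$ groups contain $n_c/2$ or more full cells. Call these groups *good*, and condition on a mask and a partition with this property.

Let $d$ and $d'$ be the values of $\dim\ker A_{\mathcal A}$ before and after a good group. Each full cell of that group must contain at least $d'$ rejected clean pixels. By Theorem 1 in dimension $d$, the conditional mean number of rejected clean pixels in the group is at most $2C_1\kappa d\ell$. Hence

$$\mathbb E[d'\mid\text{earlier groups}]\le\frac{2C_1\kappa d\ell}{n_c/2}\le\frac d2 .$$

The dimension never increases, so its final mean is at most $n2^{-n_g/2}\le\xi$. It is therefore zero with probability at least $1-\xi$, and then the output is $X$. The three failure probabilities sum to $6\xi$. ∎

## Appendix C: Proof of Theorem 3

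By (10), $m\ge c_0\ge C_0D$. For large $C_0$, the matrices $A/\sqrt m$ and $A_{\mathcal C}/\sqrt{c_0}$ both have restricted isometry constant $\delta_{2k}<1/3$ with probability at least $1-\xi/2$ [18, Thm. 9.2]. Call this event $\mathcal R$. On it, basis pursuit with $A_{\mathcal C}$ recovers every $k$-sparse vector [18, Thm. 6.9], and

$$|Az|\le2\sqrt m\,|z|\quad\text{for all $2k$-sparse }z. \tag{14}$$

Call $(P,B)$ *admissible* if $|B|\le c_{|P|}$ and $B$ is an intersection of at most seven sets $\{i:\mathcal Q(e_i)\le1\}$, each $\mathcal Q$ being a quadratic form on $\mathbb R^3$. Every such $B$ contains $\mathcal C$.

A family of $N$ affine functions on $\mathbb R^s$ has at most $(2N+1)^s$ sign patterns. Since $\mathcal Q(e_i)$ is linear in the six coefficients of $\mathcal Q$, there are at most $m^C$ admissible pairs. They do not depend on $A$.

We state two lemmas before proving them and the theorem. For an admissible pair and $M\in\mathbb R^{p\times p}$, restrict $e_i$ to the channels in $P$ and write

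$$f_i=M^Te_i,\qquad w_i=w(f_i),\qquad V=\sum_{i\in B}w_i^{1-q},\qquad\Lambda=\sum_{i\in B}\operatorname{tr}\nabla\psi(f_i).$$

**Lemma 2.** We have $\min(V,\Lambda)\ge c_0$ and $DV\le\varepsilon\Lambda^2$, where $\varepsilon=4(3+\log C_0)/C_0$.

**Lemma 3.** For large $C_0$, with probability at least $1-\xi$, the event $\mathcal R$ holds together with the following. Take any admissible $(P,B)$, any $M$, any set $I$ of at most $2k$ indices, and any $H\in\mathbb R^{n\times p}$ with at most $2k$ nonzero rows and $\|H\|_F\le1$. Form $G$ and $J$ as in (12) from $r_i=f_i+H^Ta_i$. Then

$$\|(G-HJ)_I\|\le\operatorname{tr}J/162 . \tag{15}$$

**Proof of Lemma 2:** By (4) and (11), all summands of $V$ and $\Lambda$ are positive. Each clean row contributes at least one to both.

If $p=3$, then $V\le\Lambda$, so $DV/\Lambda^2\le D/c_0\le1/C_0$.

If $p=1$, then $V=|B|\le c_1$, so $DV/\Lambda^2\le Dc_1/c_0^2\le1/C_0$.

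If $p=2$, then $q\le1/2$. The rows with $w_i\le(D/|B|)^2$ contribute at most $D$ to $V$. The other rows satisfy $w_i^{-q/2}\le(|B|/D)^q<3$. Thus (4) gives $V\le D+3\Lambda/q\le4\Lambda/q$, and

$$\frac{DV}{\Lambda^2}\le\frac{4D}{c_0}\Big(\log\frac{c_2}{c_0}+2+\log\frac{c_0}D\Big)\le\varepsilon .$$

The last step uses (10) and the fact that $(2+\log x)/x$ decreases for $x\ge1$. ∎

**Proof of Lemma 3:**

*Step 1: finitely many matrices $M$.* Let $\Gamma=m^{-10}\mathbb Z\cap[-m^{10},m^{10}]$. Classify the matrices $M$ by the signs of $(M^Te_i)_l-\gamma$, over all $i$, $l$ and $\gamma\in\Gamma$. There are at most $m^C$ classes. Fix one representative of each. In Steps 2 and 3, $M$ is a representative.

*Step 2: concentration.* Let $\varphi$ be an entry of $\psi$ or $\nabla\psi$. From (3),

$$|\varphi|+|\nabla\varphi|\le Cw^{(1-q)/2},\qquad w(f+h)\le2(1+|h|^2)\,w(f). \tag{16}$$

Fix a set of $\min(4k,n)$ indices. Let $\vartheta=(z_0,z,H)$ range over $|z_0|\le1$, $|z|\le1$ and $\|H\|_F\le1$, with $z\in\mathbb R^n$ and $H$ supported on those indices. This parameter set has dimension at most $17k$. Put $h_i=H^Ta_i$ and

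$$F_i(\vartheta)=(z_0+a_i^Tz)\,\varphi(f_i+h_i).$$

For two parameter values, (16) and the mean value theorem give

$$|F_i(\vartheta)-F_i(\vartheta')|\le C\zeta_i\min\Big\{1,\big[w_i(1+|h_i|^2+|h_i'|^2)\big]^{(1-q)/2}\Big\},$$

where

$$\zeta_i=|z_0-z_0'+a_i^T(z-z')|+|z_0'+a_i^Tz'|\,|h_i-h_i'|.$$

Gaussian moment bounds give $(\mathbb E\zeta_i^s)^{1/s}\le Cs|\vartheta-\vartheta'|$. For $s\ge2$, use $\min\{1,x\}^s\le x^2$ and the Cauchy–Schwarz inequality to obtain

$$\mathbb E|F_i(\vartheta)-F_i(\vartheta')|^s\le w_i^{1-q}\,\big(Cs|\vartheta-\vartheta'|\big)^s .$$

Let $F=\sum_{i\in B}(F_i-\mathbb EF_i)$. The moment form of Bernstein's inequality [18, Thm. 7.30] now gives

$$\mathbb P\Big(|F(\vartheta)-F(\vartheta')|>C|\vartheta-\vartheta'|\big(\sqrt{Vu}+u\big)\Big)\le2\exp(-u).$$

The parameter set has $2^{-j}$-nets of size at most $\exp(Ck(j+1))$. Apply the last bound to the links between successive nets, with $u$ replaced by $u+Ck(j+1)$, and sum over $j$. Since $F$ is continuous and $F(0)=0$, with probability at least $1-\exp(-u)$,

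$$\sup|F|\le C\big(\sqrt{V(k+u)}+k+u\big).$$

Take $u$ to be a large absolute multiple of $D$. This permits a union bound over the index sets, the entries $\varphi$, the admissible pairs and the representatives. Since $V\ge D$, Lemma 2 shows that with probability at least $1-\xi/2$, uniformly,

$$\|(G-\mathbb EG)_I\|+\|J-\mathbb EJ\|\le C\sqrt{VD}\le C\sqrt\varepsilon\,\Lambda . \tag{17}$$

The expectations are taken at fixed $H$, and $C$ does not depend on $C_0$.

*Step 3: the means.* Gaussian integration by parts gives $\mathbb EG=H\,\mathbb EJ$.

The right side of (4) is a nonnegative combination of powers of $w$ with exponents at most two. By (16), $w(f+h)\ge w(f)/(2+2|h|^2)$. Since $\mathbb E|h_i|^2\le1$, Jensen's inequality gives $\mathbb E\operatorname{tr}J\ge\Lambda/16$.

For large $C_0$, (17) therefore implies

$$\operatorname{tr}J\ge\Lambda/32\ge1,\qquad\|(G-HJ)_I\|\le\operatorname{tr}J/400 . \tag{18}$$

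*Step 4: all $M$.* Work on $\mathcal R$, where $|h_i|\le2\sqrt m$ by (14). Let $M'$ be the representative of an arbitrary $M$, and let $f_i'=M'^Te_i$. For each $i$, either $|f_i-f_i'|\le2m^{-10}$, or some coordinate exceeds $m^{10}$ in absolute value, with the same sign, in both vectors.

In either case, the values of $\psi$ and $\nabla\psi$ at $f_i+h_i$ and $f_i'+h_i$ differ by at most $Cm^{-5}$. In the first case this follows from the Lipschitz bound in (16). In the second case, if $q\le1/2$, all these values are $O(m^{-5})$ by (16). If $p=q=1$, use $|\psi(r)-\operatorname{sign}r|\le|r|^{-2}$ and $|\psi'(r)|\le|r|^{-3}$.

By (14), $\sum_i|a_i^Tz|\le2m$ for unit $2k$-sparse $z$. Hence $G_I$ and $J$ change by at most $Cm^{-4}$ in operator norm. As $m\ge C_0$, (18) implies (15). ∎

**Proof of Theorem 3:** Work on the event of Lemma 3, and consider a sieve started from an admissible pair. We claim that $H=(X-\hat X)M$ always satisfies $\|H\|_F\le1$. This holds initially, and $H$ always has at most $2k$ nonzero rows.

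Assume the claim at some iteration. Let $U$ be the argument of $\mathcal H_k$ in (13). Then

$$U-XMW=-H(I-vv^T)+54\,(\lambda^{-1}Gv-Hv)\,v^T .$$

We have $Jv=\lambda v$ and $\lambda\ge\operatorname{tr}J/3>0$. By (15), the vector $\lambda^{-1}Gv-Hv$ has norm at most $1/54$ on any $2k$ indices. The two terms above are orthogonal in each row. So $U-XMW$ has Frobenius norm at most $\sqrt2$ on any $2k$ rows.

Restrict to the union of the row supports of $X$ and $\mathcal H_k[U]$. There, $\mathcal H_k[U]$ is at least as close to $U$ as $XMW$ is. Therefore

$$\|(X-\hat X^+)M^+\|_F=\tfrac13\|XMW-\mathcal H_k[U]\|_F\le\tfrac{2\sqrt2}3<1,$$

which proves the claim. Moreover, $\det M^+=54\cdot3^{-p}\det M\ge2\det M$.

At the end of the sieve, (14) gives $|r_i-f_i|\le b$. By the choice of $\theta$, the surviving set is exactly $\{i\in B:|M^Te_i|\le\theta\}$. It contains $\mathcal C$ and is cut out by one more quadratic form.

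Suppose that $p$ surviving vectors $e_i$ were linearly independent on the channels $P$. Hadamard's inequality, applied to the corresponding $f_i$, would give

$$\Delta\,2^TR^{-p}\le\theta^p\le(12m^{3/2})^p,$$

contrary to the choice of $T$. Hence all $p\times p$ minors on these channels vanish on the surviving rows.

After the first sieve, $\operatorname{rank}E_B\le2$, so $|B|\le c_2$. After the three pairs, $\operatorname{rank}E_B\le1$, so $|B|\le c_1$. Every call is therefore admissible. After the three single channels, $E_B=0$, so $B=\mathcal C$. Basis pursuit then returns $X$. ∎

## Appendix D: Proofs of Corollary 1 and Theorem 4

Let $S$ be the row support of $X$, and let $\tilde A$ consist of the corresponding columns of $A$. Its rows have squared norms at most $4k/m$. For a Bernoulli sample $\mathcal C$ of rate $a$, the matrix Chernoff inequality [19, Thm. 1.1] gives

$$\mathbb P(\operatorname{rank}\tilde A_{\mathcal C}<k)\le k\exp\Big(-\frac{am}{4k}\Big),\qquad\mathbb P(\|\tilde A_{\mathcal C}\|^2\ge6a)\le k\,2^{-6am/(4k)}. \tag{19}$$

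**Proof of Corollary 1:** Apply Hoeffding's inequality to the $3m$ entries of $A^TE$. With probability at least $1-\xi$, all its rows have norm at most $\theta_0$. Then $S$ is exactly the set of rows of $A^TY$ with norm greater than $\theta_0$.

By (19), Theorem 2 applies to the fixed dictionary $\tilde A$ with $\alpha_0=4k\log(k/\xi)/m$. A union bound completes the proof. ∎

**Proof of Theorem 4:** We may assume $k>14$. Let $\Omega\in\mathbb R^{m\times3}$ have the corruption directions as its rows, completed by independent uniform directions on $\mathcal C$. Let $N$ be $X_S$ with its rows normalized.

If $X$ is a minimizer, the subgradient condition gives $\tilde A^T\Theta=\mu N$. Here $\Theta$ agrees with $\Omega$ off $\mathcal C$ and has rows of norm at most one. Hence

$$\|\tilde A^T\Omega-\mu N\|_F^2\le4\,|\mathcal C|\,\|\tilde A_{\mathcal C}\|^2 . \tag{20}$$

Let $\Pi=\tilde A\tilde A^T$. The variable $\|\tilde A^T\Omega\|_F^2$ has mean $k$ and variance $\frac23\sum_{i\ne j}\Pi_{ij}^2\le\frac23k$. The squared component of $\tilde A^T\Omega$ along $N$ has mean $1/3$. By the Chebyshev and Markov inequalities, with probability at least $1-12/k$, the first is at least $3k/4$ and the second is at most $k/4$. The left side of (20) is then at least $k/2$ for every $\mu$.

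The right side increases with $\mathcal C$, so we may bound it at the rate $a=\sqrt{k/m}/20\ge\alpha$. Use (19), the scalar Chernoff bound and $m\ge1500\,k\log^2k$. With probability at least $1-2/k$, we have $\|\tilde A_{\mathcal C}\|^2\le6a$ and $|\mathcal C|\le6am$. The right side of (20) is then at most $144a^2m=0.36k$, a contradiction. ∎
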